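# The Exact Message Complexity of Regret-Optimal Stochastic Distributed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In stochastic distributed online convex optimization (DOCO), $n$ networked learners with different data distributions learn a $d$-dimensional model over $T$ time slots. Liu et al. obtained regret $\tilde O(d^{3/2}\sqrt{nT})$ with $O(nd\log T\log\log T)$ messages, and showed that one network requires $\Omega(n\log\log T)$ messages. We close both the regret gap and the communication gap for every dimension and all sufficiently long horizons. With $B$-bit messages, our algorithm has the minimax regret $O(\sqrt{nT})$ and sends $O(n(\log\log T+d\log T/\log B))$ messages. We prove a matching lower bound for static communication patterns on every connected network. All hidden constants are absolute. When a message carries one vector, the complexity is therefore $\Theta(nd\log T/\log\log T)$. We also show that data-dependent communication cannot improve this dependence on $n$ and $T$, even on a clique in dimension two.**

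***Index Terms*—Message complexity, distributed online learning, stochastic convex optimization, lower bounds.**

## I. Introduction

Learners in a sensor or robot network each see part of the data, but each must predict well for the whole population. Transmissions are expensive. A basic question is how many messages they need in order to learn as fast as one machine that sees all the data.

Liu et al. [1] studied this question for adversarial and stochastic feedback. Their adversarial bounds match, while their stochastic bounds match only up to polylogarithmic factors. Their main stochastic result [1, Thm. 4] runs about $\log\log T$ cutting-plane procedures of $O(d\log T)$ iterations each. Its regret bound exceeds the minimax rate by $d^{3/2}$ times logarithmic factors. The number of messages it sends per learner is exponentially larger than the lower bound $\Omega(\log\log T)$ of [1, Cor. 2].

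We determine the answer up to absolute constants. It depends on the message length $B$ and equals

$$\Theta\left(n\log\log T+\frac{nd\log T}{\log B}\right)$$

on every connected network. The lower bound of [1] is thus tight for unlimited messages. For messages that hold one gradient or model, meaning $B=\Theta(d\log T)$, neither bound of [1] is tight. Table I lists both cases.

**TABLE I.** Stochastic DOCO when $T$ is large compared with $n$ and $d$

| | Regret | One-vector messages | Unlimited messages |
|---|---|---|---|
| Algorithm of [1, Thm. 4] | $\tilde O(d^{3/2}\sqrt{nT})$ | $O(nd\log T\log\log T)$ | same |
| Lower bound of [1] (static, one network) | | $\Omega(n\log\log T)$ | same |
| **Algorithm (Thm. 3)** | $O(\sqrt{nT})$ | $O(nd\log T/\log\log T)$ | $O(n\log\log T)$ |
| **Lower bound (Thm. 1; static, every network)** | | $\Omega(nd\log T/\log\log T)$ | $\Omega(n\log\log T)$ |
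| **Lower bound (Thm. 2; adaptive, every network)** | | $\Omega(n\log T/\log\log T)$ | |

Our algorithm uses a message differently from a cutting-plane method. Once its tangent is subtracted, a convex loss is nonnegative, and nonnegative numbers can be summed across a network with very few bits. One message can therefore describe the loss on a whole grid, which reduces the optimization error by a factor $B^{\Omega(1/d)}$.

The most involved result is Theorem 2. On a clique, one might hope to identify the few learners that matter and talk only to them. We construct losses for which a new learner matters at each scale, and cannot recognize this until the previous scale has been resolved.

As in [1], the focus is on growth in $n$ and $T$. Our matching bounds require $T\ge T_0(d)$, where $T_0$ is doubly exponential in $d\log d$. We do not claim optimality for shorter horizons.

## II. Related Work

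Distributed mini-batching [2] attains regret $O(\sqrt{nT})$ for smooth losses, with $O(n^{3/2}\sqrt T)$ messages as counted in [1]. Accelerated gossip gives nearly optimal rates in adversarial [3] and stochastic [4] problems, but communicates polynomially often in $T$. Salgia et al. [5] study regret and bit cost when clients of a central server share one objective.

Schedules with $O(\log\log T)$ updates come from learning with switching costs [6] and batched bandits [7]. For general i.i.d. convex losses, Sherman and Koren [8] obtain regret $O(\sqrt T)$ with $O(\log T)$ switches. These works do not charge for computing an update from distributed data.

The bit complexity of distributed convex optimization is studied in [9], [10], [11]. Trade-offs between rounds and space or bits for low-dimensional linear programming appear in [12], [13]. The nested-curve lower bound of Assadi, Karpov, and Zhang [13] is the closest precedent for Theorem 1.

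We use four known tools. They are pointer chasing [14], the information-theoretic analysis of set disjointness [15], approximate counting [16], [17], [18], and the Bregman-divergence analysis of empirical risk minimization [19].

## III. Problem Formulation

*Distributed OCO:* The $n\ge2$ learners form a known connected graph of diameter $D$. The feasible region $\mathcal C\subset\mathbb R^d$ is compact and convex, with diameter $\|\mathcal C\|$. In slot $t$, learner $i$ plays $x_t^i\in\mathcal C$ and observes the function $f(\cdot;\xi_t^i)$. The samples $\xi_t^i\sim\mathbb P_i$ are independent. Let $\bar f_i=\mathbb E_{\xi\sim\mathbb P_i}f(\cdot;\xi)$ and $\bar f=\sum_i\bar f_i$. The regret of learner $i$ is

$$\bar{\mathcal R}_i(T)=\mathbb E\sum_{t=1}^T\Big[\bar f(x_t^i)-\min_{\mathcal C}\bar f\Big].$$

*Communication Pattern:* A message crosses one edge, has at most $B$ bits, and can be used from the next slot on. An algorithm has budget $r$ if every execution sends at most $r$ messages. Its pattern is *static*, as in [1], if the slots and edges of all messages are fixed in advance. It is *adaptive* if they may depend on the data. Algorithms may be randomized. Local storage and computation are not charged.

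*Conditions on Loss Functions:* We make two assumptions, with constants normalized by rescaling the losses.

**Assumption 1.** Each $f(\cdot;\xi)$ is convex, and $|f|\le1$ on $\mathcal C$.

**Assumption 2.** At some minimizer $x^*$ of $\bar f$ there are subgradients $g_i(\xi)$ of $f(\cdot;\xi)$, with means $\bar g_i$ under $\mathbb P_i$, such that

$$\|\mathcal C\|^2\,\mathbb E\|g_i(\xi)-\bar g_i\|^2\le1,\qquad \Big\langle\sum_i\bar g_i,\,x-x^*\Big\rangle\ge0\quad(x\in\mathcal C).$$

The second inequality is the first-order optimality condition. The first is the variance condition of [1, Def. 5], imposed at $x^*$ only. We need neither smoothness nor a fat region.

*Conventions:* Logarithms written $\log$ are binary, and hidden constants are absolute. Throughout, $B\ge d\log T$ and $T\ge T_0(d)$. The threshold $T_0(d)$ is sufficiently large, and in particular ensures

$$B\ge(60d)^{8d}.\tag{1}$$

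Call an algorithm *nearly regret-optimal* if every learner has regret at most $2^{\sqrt{\log T}}\sqrt{nT}$ on every instance. This allows any polylogarithmic overhead. When $T\ge n^4$, it implies regret at most $T^{3/4}$.

## IV. Communication Complexity Lower Bounds

Both lower bounds encode a path in a tree as the minimizer of a convex function. We describe the encoding first.

Fix a dimension $k$ and a number $\theta\in(0,1]$, and let $W=B^{14}$. By a volume argument, the unit ball of $\mathbb R^k$ contains points $a_1,\dots,a_W$ at mutual distance at least $W^{-1/k}$.

Let $\chi:\mathbb R^k\to[0,1]$ be a smooth radial cutoff with a fixed profile, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge1$. Define

$$\psi_s(y)=c_0\chi(y)(1-\langle a_s,y\rangle)\ge0.$$

Here $c_0\le1/4$ is an absolute constant small enough that the value, gradient, and Hessian of $\psi_s$ have norm at most $1/2$. For the Hessian we use the operator norm.

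Put $w=\theta c_0W^{-1/k}/4$, and let $J$ be the largest integer with $w^{2J}\ge T^{-1/5}$. Then

$$\frac{\log T}{10\log(1/w)}-1\le J\le\log T\le B.\tag{2}$$

The nodes of the tree are the strings over $[W]$ of length at most $J$. The root has center $0$. A node $v$ of depth $j$ has a center $c_v$ and a ball $U_v$ of radius $w^j$ around it. For $j<J$ and $s\in[W]$, set

$$c_{vs}=c_v+\theta c_0w^ja_s,\qquad \psi_{v,s}(y)=w^{2j}\psi_s\big((y-c_v)/w^j\big).$$

A *table* $X$ is a partial map from internal nodes to $[W]$. It defines

$$\phi_X(y)=\tfrac12\|y\|^2+\sum_{v\in\operatorname{dom}X}\psi_{v,X(v)}(y).$$

**Lemma 1.** On the unit ball, $0\le\phi_X\le2$ and $\frac12I\preceq\nabla^2\phi_X\preceq\frac32I$. On the ball of a leaf, $\psi_{v,s}$ vanishes unless $v$ is an ancestor of that leaf. In that case it is affine there, with gradient $-(c_{vs}-c_v)/\theta$.

*Proof.* The centers of the children of $v$ are at least $4w^{j+1}$ apart, so their balls are disjoint. These balls lie within distance $w^j/2$ of $c_v$, because $\theta c_0+w<1/2$. On that inner ball, $\psi_{v,s}$ is affine with gradient $-c_0w^ja_s$, and outside $U_v$ it is zero. Hence at most one bump has nonzero Hessian at any point. At most one bump per depth is nonzero, and $\frac12+\frac12\sum_jw^{2j}\le2$. ∎

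### A. Communication Complexity for Static Patterns

**Theorem 1.** Let $T\ge n^4$. On every connected network, a nearly regret-optimal algorithm with a static pattern has budget

$$r=\Omega\left(n\log\log T+\frac{nd\log T}{\log B}\right).$$

This holds even for smooth Lipschitz losses on the unit ball.

We use the following theorem of Nisan and Wigderson [14]. Alice and Bob hold maps $p_A,p_B:[W]\to[W]$. Let $s_0=1$, let $s_j=p_A(s_{j-1})$ for odd $j$, and let $s_j=p_B(s_{j-1})$ for even $j$. A randomized protocol with fewer than $J$ messages that finds $s_J$ with probability $2/3$ sends $\Omega(W/J^2)-O(J\log W)$ bits.

*Proof of Theorem 1.*

*1) Choosing a learner:* Some learner $i$ sends or receives only $q\le2r/n$ messages. Since the pattern is static, we can choose $i$ before choosing the losses.

*2) Constructing loss functions:* Take $k=d$ and $\theta=1/2$. Alice's table $X_A$ maps each internal node of even depth to $p_A$ of its last symbol, where the root's symbol is $1$. Bob's table $X_B$ does the same at odd depths with $p_B$.

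In every slot, learner $i$ receives $\phi_{X_B}/2$, one other learner receives $\phi_{X_A}/2$, and the rest receive zero. Let $v=s_1\cdots s_J$. By Lemma 1,

$$\nabla(\phi_{X_A}+\phi_{X_B})(c_v)=2c_v-c_v/\theta=0.$$

By strong convexity, every point outside $U_v$ has excess loss at least $T^{-1/5}/4$.

*3) Proving the second term:* Bob simulates learner $i$, and Alice simulates everyone else. The model played by $i$ in a uniformly random slot has expected excess loss at most $T^{-1/4}$. By Markov's inequality it lies in $U_v$ with probability at least $0.9$, and Bob can then announce $s_J$.

This protocol has $q+1$ messages and $qB+O(\log W)$ bits. Since $W=B^{14}$ and $J\le B$, the pointer-chasing bound forces $q+1\ge J$. By (1), $\log(1/w)=O(d^{-1}\log B)$. Thus (2) gives $q\ge\Omega(d\log T/\log B)-2$.

*4) Proving the first term:* We apply the batch argument of [1], [7] to the same learner. Give $i$ the zero loss. Give every other learner the loss $\xi x_1/2$, where $\xi\in\{\pm1\}$ has a common mean that is either $\epsilon$ or $-\epsilon$.

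Let $t_1\le\dots\le t_q$ be the slots of the messages involving $i$, with $t_0=0$ and $t_{q+1}=T$. During $(t_l,t_{l+1}]$, its decisions depend on at most $nt_l$ signs. Take $\epsilon=1/(4\sqrt{n(t_l+1)})$. By Pinsker's inequality, the two laws of these signs are at total variation distance at most $1/2$. So one of the two instances has regret

$$\Omega\big((t_{l+1}-t_l)\sqrt{n/(t_l+1)}\big).$$

It follows that $t_{l+1}+1\le K\sqrt{T(t_l+1)}$ for all $l$, where $K=O(2^{\sqrt{\log T}})$. By induction, $t_l+1\le K^2T^{1-2^{-l}}$. Taking $l=q+1$ gives $q=\Omega(\log\log T)$. The two bounds on $q$ prove the theorem. ∎

*Comparison with existing works:* The bound in [1] measures how often fresh samples must be shared. The second term of Theorem 1 measures the interaction needed to reconcile different losses, and it is present even without noise.

### B. Communication Complexity for Adaptive Patterns

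An adaptive algorithm could spend its whole budget on the two nonzero learners above. The next theorem uses an instance that prevents this.

**Theorem 2.** Let $d\ge2$, $n\ge3$, and $T\ge n^4$. There are absolute constants $c,C>0$ such that, on every connected network, every nearly regret-optimal adaptive algorithm has budget

$$r\ge n\left(\frac{c\log T}{\log\log T+d^{-1}\log B}-C\right).$$

*Proof.* Take $k=d-1$ and $\theta=1/(2\log T)$. Then $\log(1/w)=O(\log\log T+d^{-1}\log B)$. By (2), it suffices to prove $r=\Omega(nJ)$ when $J$ exceeds a large constant. We may assume that the network is a clique.

*1) Constructing the tables:* Let $p=J^{-3}$ and $n'=\lfloor(n-1)/2\rfloor$. Fix two disjoint groups of $n'$ learners in $\{2,\dots,n\}$. Draw the following variables independently.

- Each internal node $v$ has a uniform label $\pi_v\in[W]$ and a mask $m_v\sim\mathrm{Bernoulli}(p)$.
- Each pair $(i,v)$ with $i\ge2$ has two fair bits $\alpha_{i,v}$ and $\beta_{i,v}$.
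- The *owners* $o_1,\dots,o_J$ are uniform in the first group for odd indices and in the second group for even indices.

The labels determine a path $v_0,\dots,v_J$ from the root to a leaf. The table $X_1$ has entry $\pi_v$ at $v$ exactly when $m_v=1$. For $i\ge2$, the table $X_i$ has that entry exactly when $m_v\alpha_{i,v}\beta_{i,v}=1$.

For $0\le j\le J$, the distribution $H_j$ makes two changes. First, the masks of the internal nodes among $v_0,\dots,v_j$ are set to zero before the tables are formed. Second, for each $1\le l\le j$, the entry $\pi_{v_{l-1}}$ at $v_{l-1}$ is *planted* in the table of $o_l$. The hard distribution is $H_J$.

*2) Constructing loss functions:* On the region $\{(y,z):\|y\|\le1,\ 0\le z\le2\}$, use the deterministic losses

$$f_1=\tfrac14\big[z+2(\phi_{X_1}(y)-z)_+\big],\qquad f_i=\tfrac\theta4(\phi_{X_i}(y)-z)_+\quad(i\ge2).$$

They satisfy Assumptions 1 and 2 for arbitrary tables.

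Consider $H_J$ and $y\in U_{v_J}$. By Lemma 1, $\phi_{X_1}(y)=\|y\|^2/2$, and $\phi_{X_i}$ exceeds this by the bumps planted at $i$. At most $J$ learners have planted bumps, and $\theta J\le1/2$. So the sum of the losses is minimized over $z$ at $z=\|y\|^2/2$, and

$$4\min_z\bar f(y,z)=\tfrac12\|y\|^2+\theta\sum_{j<J}\psi_{v_j,\pi_{v_j}}(y)=\tfrac12\|y-c_{v_J}\|^2+\text{const}.$$

The left side is convex on the whole unit ball. Hence every point with $y\notin U_{v_J}$ has excess loss at least $T^{-1/5}/8$. As before, learner 1 can name $v_J$ with probability at least $0.9$. Fix the algorithm's coins and the random slot so that this remains true under $H_J$.

*3) Accounting for silence:* We simulate the algorithm with a referee. A learner's *pending message* is the next message it would send if it received nothing further, together with its slot and recipient.

The referee first asks every learner for its pending message, if any. It then repeatedly takes a pending message with the earliest slot, breaking ties in a fixed order. It notifies the sender and the recipient, and asks each for its new pending message. A message affects only later slots, so this reproduces the execution. Finally, the referee asks learner 1 for $v_J$.

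Call one question and its answer a *turn*. There are at most $Q=n+2r+1$ turns. A turn of a learner $i\ge2$ has $O(B)$ bits. Each answer depends only on the learner's table and on the questions it has been asked. Suppose, for a contradiction, that $Q\le n'J/80$.

*4) Comparing the distributions:* Let $\tau_0=0$, and let $\tau_j$ be the first turn of $o_j$ after $\tau_{j-1}$, or $\infty$ if there is none. Let $\Pi_j$ be the record of all turns strictly before $\tau_j$. Write $\mathcal E=(\pi,m,\alpha,o_1,\dots,o_J)$. Given $\mathcal E$, the tables are independent.

For $0\le j<J$, let $\epsilon_j$ be the total variation distance between the laws of $(\mathcal E,\Pi_{j+1})$ under $H_j$ and $H_{j+1}$. We claim that

$$\epsilon_0\le p,\qquad \epsilon_j\le\epsilon_{j-1}+O(J^{-3}).\tag{3}$$

Write $o=o_{j+1}$. Passing from $H_j$ to $H_{j+1}$ sets at most one more mask to zero, which costs at most $p$. It also plants the entry at $v_j$ in the table of $o$.

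Let $L$ be the record of the turns of $o$ before $\tau_j$. Consecutive owners differ, so these are also all its turns before $\tau_{j+1}$. Let $A_0(L)$ and $A_1(L)$ be the probabilities, over the bits $\beta_{o,\cdot}$, that $o$ gives the answers in $L$ when its entry at $v_j$ is absent or present, respectively.

Given $\mathcal E$, the probability of $\Pi_{j+1}$ is a product with one factor per learner. Planting changes only the factor $A_0$ to $A_1$. Set $Y=(1-A_1/A_0)_+$, with $Y=1$ if $A_0=0$. Then $\epsilon_j\le p+\mathbb E_{H_j}Y$.

For $j=0$ the record $L$ is empty and $Y=0$. For $j\ge1$, the variable $Y\in[0,1]$ is a function of $(\mathcal E,\Pi_j)$, so

$$\epsilon_j\le p+\epsilon_{j-1}+\mathbb E_{H_{j-1}}Y.\tag{4}$$

We bound the last term by the conditional information method of [15]. Under $H_{j-1}$, the owner $o$ is independent of the execution. It therefore has more than $J^4$ turns with probability at most $Q/(n'J^4)\le J^{-3}$. At that cost we truncate $L$ after $J^4$ turns, so that it has entropy $O(BJ^4)$.

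Put $\omega_v=m_v\alpha_{o,v}$ and $e_v=\omega_v\beta_{o,v}$. Condition on the owners, on $v_{j-1}$, on all labels except that of $v_{j-1}$, and on $\omega_v$ for all $v$ that are not children of $v_{j-1}$. No table contains the label of $v_{j-1}$. So $v_j$ is a uniform child, independent of the execution and of the remaining variables.

Given $\omega$, the bits $e_u$ of the $W$ children are mutually independent, and so are their masks $m_u$. Consequently

$$\sum_uI(e_u;L\mid\omega)=O(BJ^4),\qquad\sum_uI(m_u;L\mid\omega)=O(BJ^4).\tag{5}$$

Let $P^u_{ab}$ be the law of $L$ given $e_u=a$, $m_u=b$, and all $\omega_v$ with $v\ne u$. If a bit has mean $\rho$ and induces conditional laws $P_0,P_1$, Pinsker's inequality bounds the mutual information in nats below by $2\rho(1-\rho)\mathrm{TV}(P_0,P_1)^2$. We apply this twice.

- The event $\omega_u=1$ has probability $p/2$. On it, $m_u=1$ and $e_u$ is fair.
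- On the event $\omega_u=0$ we have $e_u=0$. Also $\Pr(\omega_u=0,m_u=1)=p/2$ and $\Pr(m_u=0\mid\omega_u=0)\ge1/2$.

With (5) and Jensen's inequality, these give, for a uniform child $u$,

$$\mathbb E\big[\mathrm{TV}(P^u_{01},P^u_{11})+\mathrm{TV}(P^u_{00},P^u_{01})\big]=O\left(\sqrt{\frac{BJ^4}{pW}}\right)=O(J^{-3}).\tag{6}$$

Now take $u=v_j$. Under the conditioning that defines $P^u_{ab}$, the table of $o$ is independent of all other tables. Thus $P^u_{ab}(L)=A_a(L)G_b(L)$ for some functions $G_b$. These are the same $A_a$ as above, since $o\ne o_j$ does not hold the entry planted between $H_{j-1}$ and $H_j$.

The mean of $Y$ under $P^u_{01}$ is therefore exactly $\mathrm{TV}(P^u_{01},P^u_{11})$. Its mean under $P^u_{00}$ is at most the bracket in (6). Under $H_{j-1}$ we have $e_u=m_u=0$ except with probability $p$. Hence $\mathbb E_{H_{j-1}}Y=O(J^{-3})$, and (4) proves (3).

For $l\ge j$, the record $\Pi_{j+1}$ is a function of $(\mathcal E,\Pi_{l+1})$. So (3) shows that the laws of $(\mathcal E,\Pi_{j+1})$ under $H_j$ and $H_J$ are at distance at most $\sum_l\epsilon_l=O(1/J)$.

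*5) Counting turns:* Call step $j$ *short* if $\tau_{j+1}$ is finite and $\tau_{j+1}-\tau_j\le n'/40$. Under $H_j$, the owner $o_{j+1}$ is independent of the execution and of $\tau_j$. So step $j$ is short with probability at most $1/40$ under $H_j$, and at most $1/40+O(1/J)$ under $H_J$.

If $\tau_J$ is finite, at least $J/2$ steps are short, because $Q\le n'J/80$. By Markov's inequality this has probability at most $1/20+O(1/J)$.

If $\tau_J=\infty$, the final answer is part of $\Pi_J$. Under $H_{J-1}$, the execution is independent of the last symbol of $v_J$. So under $H_J$, the probability that $\tau_J=\infty$ and the answer is correct is at most $1/W+O(1/J)$.

The total success probability is below $0.9$, a contradiction. Therefore $n+2r+1>n'J/80$. ∎

*Comparison with existing works:* Sampling solves low-dimensional linear programs in few rounds [13], because a few constraints determine the optimum. Our instance is a sum of hinge losses, in which all $J$ planted entries move the optimum. Theorem 2 shows that they cost $\Omega(n)$ messages each on average.

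## V. Communication-Efficient DOCO Algorithm

### A. Algorithm Design

We keep the batch-to-online outline and the BFS-tree communication of [1], and replace the batch solver and the schedule.

Work in the affine hull of $\mathcal C$, which can only lower $d$. By John's theorem we may choose coordinates with $\mathbb B\subseteq\mathcal C\subseteq d\mathbb B$, where $\mathbb B$ is the unit ball. Put $\mathcal C'=(1-1/T)\mathcal C$. Each point of $\mathcal C'$ has a $1/T$-ball inside $\mathcal C$, so all losses are $2T$-Lipschitz on $\mathcal C'$.

For a convex function $h$, define the sublevel set

$$S_h(\gamma)=\{x\in\mathcal C':h(x)\le\min_{\mathcal C'}h+\gamma\}.$$

For an ellipsoid $E$, let $\lambda E$ denote its dilation about its center. Set

$$\kappa=85d,\qquad g=B^{1/(4d)},\qquad\varepsilon=1/(300\kappa g).$$

We assume $B\le T^d$, since longer messages do not change the claimed bound. Say that $E$ *fits $h$ at level $\gamma$* if $E\subseteq S_h(\gamma)\subseteq\kappa E$.

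The basic operation passes from level $\gamma$ to level $\gamma/g$. It acts on $h=\frac1n\sum_ih^i$, where $h^i$ is the average of learner $i$'s observed losses.

> **Procedure Zoom$(E,\gamma)$.** Use common coordinates in which $E=\mathbb B$. Let $\mathcal G$ be the set of points of $(20dg)^{-1}\mathbb Z^d$ in $\mathcal C'\cap\kappa E$.
>
> 1. Learner $i$ picks $s_i\in\partial h^i(0)$ and computes $b_i(x)=h^i(x)-h^i(0)-\langle s_i,x\rangle\ge0$ for $x\in\mathcal G$.
> 2. One convergecast gives the root estimates $\tilde s$ of $s=\frac1n\sum_is_i$ and $\tilde b(x)$ of $b(x)=\frac1n\sum_ib_i(x)$. The slopes are rounded to multiples of $T^{-4}$ and added exactly. The numbers $b_i(x)/(\varepsilon\gamma)$ are added by Lemma 2 below.
> 3. The root selects the points where $\tilde h(x)=\langle\tilde s,x\rangle+\tilde b(x)$ is within $\gamma/(5g)$ of its minimum on $\mathcal G$. It broadcasts the selection as a bit vector.
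> 4. Every learner returns the maximum-volume ellipsoid in the convex hull of the selected points. If the hull has empty interior, it returns $E$.

For the schedule, let $m$ be the least positive integer with $2^{(3/2)^{m-1}}\ge\sqrt{nT}$. For $k\in[m]$, define

$$\lambda_k=2^{(3/2)^{m-k}},\qquad t_k=\lceil T/\lambda_k\rceil,\qquad u_k=K\sqrt{\frac{d\log T}{nt_k}},$$

where $K$ is a large absolute constant. Let $\gamma_l=2g^{-l}$. Let $a_k$ be the largest $l\ge0$ with $\gamma_l\ge8u_k$, or $0$ if there is none, and let $a_0=0$. Let $a_k'$ be the least $l$ with $\gamma_l\le(nt_k)^{-1/2}$.

> **Algorithm 1.** Initially play $0$, and save the ellipsoid $\frac12\mathbb B$. Epoch $k=1,\dots,m$ begins once slot $t_k$ and the previous epoch have ended.
>
> 1. Let $h_k$ be the average of all losses from the first $t_k$ slots.
> 2. Starting from the saved ellipsoid, apply Zoom to $h_k$ to pass from level $\gamma_{a_{k-1}}$ to level $\gamma_{a_k'}$.
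> 3. If $a_k>a_{k-1}$, save the ellipsoid obtained at level $\gamma_{a_k}$.
> 4. All learners switch to the center $\hat x_k$ of the last ellipsoid.

The saved ellipsoid is coarse enough to remain valid when new data arrive, so later epochs repeat very little work. All indices are fixed in advance, which makes the pattern static.

### B. Theoretical Guarantees

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $T\ge n$. Put

$$R=\log\log T+\frac{d\log T}{\log B}.$$

On every connected network, Algorithm 1 sends $O(nR)$ messages, and every learner has regret $O(\sqrt{nT}+nDR)$.

For $T\ge n^4$ we have $nDR=O(\sqrt{nT})$. Theorems 1–3 then give the following.

**Corollary 1.** Let $T\ge\max\{n^4,T_0(d)\}$. On every connected network, the static message complexity of attaining the minimax regret $O(\sqrt{nT})$ is $\Theta(nR)$. For fixed $d\ge2$, $n\ge3$, and $\log B\le\log T/\log\log T$, the adaptive complexity has the same order in $n$, $T$, and $B$.

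The proof of Theorem 3 rests on three lemmas. The first uses Morris's counter [16]. Its small dependence on the failure probability was shown by Nelson and Yu [17], and Jayaram and Woodruff [18] used such rounding for aggregation in networks. We prove the form we need.

**Lemma 2.** Suppose learner $i$ holds $z_i\in[0,T^3]$, and let $Z=\sum_iz_i$. One convergecast with $O(\log B)$ bits per edge gives the root a number $\tilde Z$ such that $|\tilde Z-Z|\le\varepsilon Z+n$ with probability at least $1-T^{-5d}$.

*Proof.* Let $a=c\varepsilon^2/(d\log^2T)$ for a small constant $c$. Represent only $0$ and the powers $(1+a)^j$ with $j\ge0$. Each learner rounds its input down, which loses at most $aZ+n$ in total.

Add numbers two at a time along the BFS tree. Round each sum, randomly and without bias, to one of its two representable neighbors. When $u$ and $v$ are added, the error is at most $a(u+v)$. Its variance is at most $a(u+v)\min\{u,v\}$, because the lower neighbor is at least $\max\{u,v\}$.

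Define the *true value* of a partial sum as the exact sum of its rounded inputs. Call an addition *good* if both addends are at most twice their true values. Fix a partial sum with true value $Z'>0$. The errors of the good additions contributing to it form a martingale with increments at most $2aZ'$.

Charge each variance to the addend that covers fewer learners. Each learner is charged at most $\log n$ times, so the total conditional variance is at most $4aZ'^2\log n$. By Freedman's inequality [20], the martingale exceeds $\varepsilon Z'/2$ in absolute value with probability at most $2\exp(-\varepsilon^2/(40a\log n))$.

Take a union bound over the $n-1$ partial sums. Outside the failure event, induction shows that all additions are good, and the error bound follows. Values may be capped at $4T^4$, so an exponent takes $O(\log(a^{-1}\log T))=O(\log B)$ bits. ∎

**Lemma 3.** Zoom uses $O(n)$ messages and $O(D)$ slots. Suppose $E$ fits $h$ at level $\gamma\ge1/T$, and put $\gamma'=\gamma/g$. With probability at least $1-T^{-4}$, the output $E'$ satisfies

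$$E'\subseteq S_h(\gamma'/2),\qquad S_h(2\gamma')\subseteq\kappa E'.\tag{7}$$

In that case, $E'$ fits at level $\gamma'$ every convex $h'$ with $\sup_{\mathcal C'}|h-h'|\le\gamma'/4$.

*Proof.* By (1), $g\ge3600d^2$, so

$$|\mathcal G|\le(3400d^2g+1)^d\le g^{2d}=\sqrt B.$$

Since $E\subseteq\mathcal C$ and $|h^i|\le1$, we have $\|s_i\|\le2$ and $b_i\le2+2\kappa$. Thus Lemma 2 applies. Each edge carries $O(d\log T+\sqrt B\log B)=O(B)$ bits, which is $O(1)$ messages.

Let $e=h-\min_{\mathcal C'}h$. Since $e\le\gamma$ on $\mathbb B$, we have $\|s\|\le\gamma$, and hence $b\le e+\kappa\gamma$ on $\mathcal G$. The slope error is at most $\varepsilon\gamma$. With the stated probability, $|\tilde b-b|\le\varepsilon(b+\gamma)$ on all of $\mathcal G$. Then $\tilde e=\tilde h+e(0)$ satisfies

$$|\tilde e-e|\le\varepsilon(e+3\kappa\gamma)\le(e+\gamma')/100.\tag{8}$$

Let $x^\circ$ minimize $h$ on $\mathcal C'$, and write $S=S_h(\gamma'/10)$. Contracting $E$ toward $x^\circ$ shows that $S$ contains a ball of radius $1/(10g)$. Call its center $z$. In particular $S$ meets the grid, and (8) gives

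$$-0.01\gamma'\le\min_{\mathcal G}\tilde e\le0.111\gamma'.$$

By (8) again, every grid point of $S$ is selected, and every selected point has $e\le0.321\gamma'/0.99<\gamma'/2$. Their convex hull $P$ therefore lies in $S_h(\gamma'/2)$.

For $x\in S$, the ball of radius $1/(20g)$ around $(x+z)/2$ lies in $S$. It contains all corners of a grid cell containing $(x+z)/2$. Hence $(x+z)/2\in P$, and in particular $z\in P$.

For $x\in S_h(2\gamma')$, convexity gives $x^\circ+(x-x^\circ)/20\in S$. It follows that $x-x^\circ\in40(P-P)$ and $x^\circ-z\in2(P-P)$. John's theorem gives $E'\subseteq P\subseteq dE'$. Therefore $x\in z+42(P-P)\subseteq85dE'$, which proves (7).

The last claim follows from $S_h(\gamma'/2)\subseteq S_{h'}(\gamma')\subseteq S_h(2\gamma')$. ∎

The third lemma removes the dimension from the leading regret term. It follows the idea of Carmon, Livni, and Yehudayoff [19], with a truncation that replaces their Lipschitz assumption by Assumption 2. Norms in this lemma refer to the original coordinates.

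**Lemma 4.** Let $\Delta(x)=(\bar f(x)-\bar f(x^*))/n$. Let $h$ average the $N=nt$ losses from the first $t$ slots. If $\mathcal X\subset\mathcal C$ has at most $e^\ell$ points, where $\ell\ge1$, then

$$\mathbb E\max_{x\in\mathcal X}\Big[\tfrac12\Delta(x)-h(x)+h(x^*)\Big]\le\frac9{\sqrt N}+\frac{20\ell^{3/2}}N.$$

*Proof.* Fix $x$ and a sample $\xi$ of learner $i$. Let $\zeta=g_i(\xi)-\bar g_i$. Let $\zeta'=\zeta$ if $\|\mathcal C\|\|\zeta\|\le\sqrt\ell$, and $\zeta'=0$ otherwise. Define

$$Y=f(x;\xi)-f(x^*;\xi)-\langle\zeta',x-x^*\rangle,$$

$$V=f(x;\xi)-f(x^*;\xi)-\langle g_i(\xi),x-x^*\rangle\ge0.$$

Then $|Y|\le3\sqrt\ell$. The means $\nu_i=\mathbb EV$ satisfy $\sum_i\nu_i\le n\Delta(x)$ by Assumption 2.

Let $a=\langle\bar g_i,x-x^*\rangle$ and $a'=\max\{a,-2\}$. Since $|a+\nu_i|\le2$, we have $|a'|\le2$ and $|a-a'|\le\nu_i$. Without truncation, $Y=a+V$, so $|Y-a'|\le\min\{5\sqrt\ell,V+\nu_i\}$. Truncation has probability at most $1/\ell$, and then $|Y-a'|\le4$. Thus

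$$\operatorname{Var}Y\le10\sqrt\ell\,\nu_i+16/\ell.$$

Let $Z(x)$ be the sum of $\mathbb EY-Y$ over all samples. For $0<\lambda\le1/(20\sqrt\ell)$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives

$$\ln\mathbb Ee^{\lambda Z(x)}\le\lambda N\Delta(x)/2+16\lambda^2N/\ell.$$

Sum the exponentials over $\mathcal X$, apply Jensen's inequality, and take $1/\lambda=20\sqrt\ell+4\sqrt N/\ell$. This yields

$$\mathbb E\max_x\big[Z(x)-N\Delta(x)/2\big]\le\ell/\lambda+16\lambda N/\ell\le20\ell^{3/2}+8\sqrt N.$$

Finally,

$$N\big[\Delta(x)-h(x)+h(x^*)\big]=Z(x)-\Big\langle\sum(\zeta'-\mathbb E\zeta'),\,x-x^*\Big\rangle.$$

By independence and Assumption 2, the expected supremum of the absolute value of the inner product is at most $\sqrt N$. ∎

*Proof of Theorem 3.*

*1) Correctness of the epochs:* Fix a $T^{-3}$-net $\mathcal X$ of $\mathcal C'$ with $\ell=O(d\log T)$. By Hoeffding's inequality on the net and the Lipschitz bound, with probability at least $1-1/T$,

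$$\sup_{\mathcal C'}|h_k-\bar f/n|\le u_k\quad\text{for all }k.$$

The initial ellipsoid fits every $h_k$ at level $2$. If an ellipsoid is saved in epoch $k$, every later $h_{k'}$ is within $2u_k\le\gamma_{a_k}/4$ of $h_k$. By Lemma 3, the saved ellipsoid fits all these functions.

Induction now shows that all calls to Zoom succeed, except with probability $2/T$. When they succeed,

$$h_k(\hat x_k)\le\min_{\mathcal C'}h_k+(nt_k)^{-1/2}\le h_k(x^*)+2/T+(nt_k)^{-1/2}.$$

Apply Lemma 4 to the net point nearest to $\hat x_k$. Since $nt_k\le T^2$ and the losses are bounded, we obtain

$$\mathbb E\big[\bar f(\hat x_k)-\bar f(x^*)\big]=O\big(\sqrt{n/t_k}+\ell^{3/2}/t_k\big).\tag{9}$$

*2) Bounding the communication:* The number of calls to Zoom is

$$\sum_k(a_k'-a_{k-1})=a_m+\sum_k(a_k'-a_k).$$

Here $m=O(\log\log T)$ and $a_m=O(\log T/\log g)$. Also $a_k'-a_k\le2+O(\log(d\log T)/\log g)$. Since $m\log(d\log T)=O(\log T)$ and $\log g=\log B/(4d)$, there are $O(R)$ calls. They use $O(nR)$ messages and occupy $O(DR)$ slots.

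*3) Bounding the regret:* Those slots contribute $O(nDR)$, and the first $t_1$ slots contribute at most $2nt_1=O(\sqrt{nT})$. In every other slot of $(t_k,t_{k+1}]$, with $t_{m+1}=T$, all learners play $\hat x_k$.

For $k<m$ we have $\lambda_{k+1}=\lambda_k^{2/3}<\sqrt{nT}\le T$. Hence

$$t_{k+1}\sqrt{n/t_k}\le2\sqrt{nT}\,\lambda_k^{-1/6},\qquad t_{k+1}/t_k\le2\lambda_k^{1/3}.$$

For the last epoch, $t_m\ge T/2$. The $\lambda_k$ grow doubly exponentially as $k$ decreases, and $\lambda_1<(nT)^{3/4}$. So $\sum_k\lambda_k^{-1/6}=O(1)$ and $\sum_k\lambda_k^{1/3}=O((nT)^{1/4})$. Summing (9) gives

$$\bar{\mathcal R}_i(T)=O\big(\sqrt{nT}+(d\log T)^{3/2}(nT)^{1/4}+nDR\big).$$

The middle term is $O(\sqrt{nT})$ for $T\ge T_0(d)$. ∎

*Comparison with existing works:* Relative to [1, Thm. 4], Theorem 3 removes the factor $d^{3/2}$ and all logarithms from the leading regret term. With one-vector messages, it also saves a factor of order $(\log\log T)^2$ in communication. Theorem 1 shows that no larger saving is possible with a static pattern. The price is local work, since learners keep their past losses and evaluate them on grids of up to $\sqrt B$ points.

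## VI. Algorithm Analysis on Typical Networks

By Corollary 1, cycles, grids, and cliques have the same message complexity. Topology enters only through the delay term $nDR$ of the regret, as Table II shows.

**TABLE II.** Algorithm 1 with one-vector messages, where $R=\Theta(d\log T/\log\log T)$

| Network | Regret | Messages |
|---|---|---|
| Cycle | $O(\sqrt{nT}+n^2R)$ | $O(nR)$ |
| Grid | $O(\sqrt{nT}+n^{3/2}R)$ | $O(nR)$ |
| Clique | $O(\sqrt{nT}+nR)$ | $O(nR)$ |

## VII. Conclusion

For long horizons, minimax regret in stochastic DOCO takes $\Theta(n(\log\log T+d\log T/\log B))$ static messages on every connected network. With one-vector messages and fixed $d\ge2$, adaptive communication gives no asymptotic saving. Two questions remain open here: whether adaptive patterns can remove the factor $d$ for one-vector messages, and what the exact complexity is when $T<T_0(d)$.
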